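# A Sharp Spectral-Gap Threshold for Deterministic Basis-Free Incremental PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Toledo showed that five algorithms for incremental principal components analysis (IPCA) can miss the dominant subspace entirely, however large the spectral gap. We extend this result to all deterministic *basis-free* algorithms, which store $k$ linear combinations of the columns and inspect the data only through inner products. We also determine the gap at which the failure stops. For one pass over columns of dimension $m\ge 4k+2$ and target rank $\bar k\le k$, the critical value of $\sigma_{\bar k}^2/\sigma_{\bar k+1}^2$ is $(m-O(k))/(k+1-\bar k)$. Above it we give the minimax reconstruction error in closed form, up to the same shift of $m$, and we show that Frequent Directions attains it. We also sharpen the error bound for Tunable Shrinkage and prove impossibility results for multi-pass algorithms and a class of randomized algorithms in the same model.

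**Keywords:** Principal Components Analysis, Streaming Algorithms, Frequent Directions, Lower Bounds

## 1 Introduction

An IPCA algorithm reads the columns $a_1,\dots,a_n$ of a matrix $A\in\mathbb R^{m\times n}$ in order while holding only an $m$-by-$k$ matrix $B$. At the end it returns a matrix $U$ with at most $k$ orthonormal columns. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. For $1\le\bar k\le k<m$, let $U_{\bar k}$ hold the $\bar k$ dominant left singular vectors, and let $A_{\bar k}$ be the best rank-$\bar k$ approximation of $A$. The goal is for the range of $U$ to nearly contain that of $U_{\bar k}$.

One expects this to be easy when $\sigma_{\bar k}/\sigma_{\bar k+1}$ is large. Halpern and Toledo [7, Theorem 1] proved otherwise for five algorithms. For each of them and every prescribed gap, they found an input on which $U$ is orthogonal to $U_{\bar k}$. Their theorem leaves open whether a better update rule avoids the failure, and how large a gap is needed in a given dimension.

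We answer both questions for deterministic rules that form linear combinations and use only inner products. Section 2 defines this class and Section 3 states the main results. Sections 4 and 5 prove them, and Section 6 treats extra passes and randomization. Our lower bounds place no limit on running time, precision, or the number of stored scalars. They do not cover algorithms that inspect individual coordinates, or arbitrary randomized algorithms.

Our contributions are the following.

1. We show that every deterministic single-pass basis-free algorithm can fail completely below a squared gap of $(m-O(k))/(k+1-\bar k)$.
2. We give lower and upper bounds on the error above this threshold, which differ only by a shift of $O(k)$ in $m$.
3. We show that no algorithm in this class improves on the worst case of Frequent Directions near any given $AA^T$ of rank at most $m-2k$.
4. We improve the projection bound for Tunable Shrinkage [7, Theorem 2] and give a reconstruction bound for it.
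5. We construct counterexamples for deterministic multi-pass basis-free algorithms and, under a tie-breaking convention, for the randomized heuristics BIPCA and JIT-PCA of [7].

## 2 A Basis-Free Framework for IPCA

The state of a *basis-free algorithm with $k$ vectors* is a pair $(B,\omega)$. Here $B\in\mathbb R^{m\times k}$, and the side information $\omega$ ranges over an arbitrary set. A deterministic algorithm is specified by an arbitrary function $h$ and runs as follows.

1. Set $B_0=0$. The initial value $\omega_0$ may depend on $m,n,k,\bar k$.
2. For $t=1,\dots,n$:
   - (a) Let $G_t$ be the $(k+1)$-by-$(k+1)$ Gram matrix of the columns of $[B_{t-1}\ a_t]$.
   - (b) Compute $(K_t,\omega_t)=h(G_t,\omega_{t-1})$, with $K_t\in\mathbb R^{(k+1)\times k}$, and set $B_t=[B_{t-1}\ a_t]K_t$.
3. Return an orthonormal basis $U$ of a subspace of $\operatorname{range}(B_n)$.

The algorithms studied in [7] first filter $a_t$ into a combination $w$ of $a_t$ and its projection on $\operatorname{range}(B_{t-1})$. They then truncate and reweight the singular value decomposition (SVD) of $[B_{t-1}\ w]$. Both steps are linear combinations whose coefficients can be computed from $G_t$. Hence Basic IPCA, both of Brand's variants [3], the decay method, Frequent Directions [9] and Tunable Shrinkage are basis-free. We assume here that they are initialized from the first $k$ columns, that ties in the SVD are resolved from the Gram matrix, and that $U$ is not padded with arbitrary directions. The class also includes rules that use no SVD and rules that remember every inner product they have seen.

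Two of these algorithms appear in our upper bounds. *Tunable Shrinkage* with parameter $r\ge1$ computes the singular values $s_1\ge\dots\ge s_{k+1}$ of $[B_{t-1}\ a_t]$. It keeps the first $k$ left singular vectors, with weights $\sqrt{s_i^2-s_{k+1}^2/r}$. *Frequent Directions* is the case $r=1$. Both return a basis of all of $\operatorname{range}(B_n)$.

Since $h$ sees only Gram matrices, a basis-free algorithm can be run in any Euclidean space. Induction on $t$ gives the following principle.

**Simulation principle.** *Consider a run with columns $a_t$ and states $(B_t,\omega_t)$, from any initial state. Suppose that a linear map $T$ preserves inner products on the range of $[B_{t-1}\ a_t]$ for every $t$. Then the run from $(TB_0,\omega_0)$ on the columns $Ta_t$ has states $(TB_t,\omega_t)$.*

## 3 Earlier Bounds and New Impossibility Results

Frequent Directions is due to Liberty [9]. Ghashami et al. [5] proved that it satisfies

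$$\|AA^T-BB^T\|_2\le\frac{\|A-A_{\bar k}\|_F^2}{k+1-\bar k},\qquad \|A-UU^TA\|_F^2\le\frac{k+1}{k+1-\bar k}\,\|A-A_{\bar k}\|_F^2 . \tag{1}$$

Woodruff [12] showed that its memory is optimal for Frobenius-norm approximation, up to constants and the word size. Desai et al. [4] analyzed other shrinkage rules and gave adversarial data for the unshrunk method. Kamath et al. [8] proved that deterministic rank-one approximation needs $\Omega(\sqrt m)$ bits even when each column has one nonzero.

Price and Xun [11] studied the role of $R=\sigma_1^2/\sigma_2^2$ for $\bar k=1$. They showed that mergeable summaries need $\Omega(m^2/R^2)$ bits for constant accuracy. With memory of order $mk$, this excludes ratios up to about $\sqrt{m/k}$. They also showed that a randomized variant of Oja's algorithm succeeds in nearly linear memory once $R$ is a large multiple of $\log m\log n$. Our lower bound concerns a different class of algorithms and reaches $m/k$, with the correct leading constant. Their algorithm shows that it cannot hold for all randomized algorithms.

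We measure accuracy by the reconstruction error of [7],

$$E_{\rm recon}=\frac{\|A_{\bar k}-UU^TA_{\bar k}\|_F}{\|A_{\bar k}\|_F}.$$

For $R>1$, let $\mathcal M(R)$ be the set of matrices with $m$ rows and any number of columns such that $\sigma_{\bar k}>0$ and $\sigma_{\bar k}^2\ge R\sigma_{\bar k+1}^2$. Define

$$L_-=\frac{m-2k-2\bar k}{k+1-\bar k},\qquad L_+=\frac{m-\bar k}{k+1-\bar k},\qquad
\varphi(L,R)=\begin{cases}1&R\le L,\\[2pt] \dfrac{L-1}{(R-1)(R-L+1)}&R>L.\end{cases}$$

**Theorem 1.** *Let $1\le\bar k\le k$, $m\ge4k+2$ and $R>1$. For every deterministic single-pass basis-free algorithm with $k$ vectors:*

*(a) if $R<L_-$, then $E_{\rm recon}=1$ on some $A\in\mathcal M(R)$;*

*(b) $\sup_{A\in\mathcal M(R)}E_{\rm recon}^2\ge\varphi(L_-,R)$.*

*Conversely,*

*(c) Frequent Directions has $E_{\rm recon}^2\le\varphi(L_+,R)$ on every $A\in\mathcal M(R)$.*

Letting $m$ grow in (a) recovers [7, Theorem 1]. The ratio $L_+/L_-$ is $1+O(k/m)$ for $m\ge 5k$, and $L_+-L_-<5$ whenever $\bar k\le k/2$. For the parameters of the BIRDS experiment in [7], $m=312$, $k=30$ and $\bar k=20$, the critical value of $\sigma_{\bar k}/\sigma_{\bar k+1}$ lies between 4.3 and 5.2.

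The transition is abrupt. At $R=L_++s$ with $s>0$, part (c) gives $E_{\rm recon}^2\le1/(s+1)$, however large $L_+$ is. A direct use of (1) gives only $L_+/(L_++s)$.

The lower bounds follow from a more general result. Call a positive semidefinite matrix $D$ *flat* if $\operatorname{tr}D\ge(k+1)\|D\|_2$. Any flat matrix with a large enough kernel can be fed to the algorithm, to arbitrary accuracy, so that none of its range is retained.

**Theorem 2.** *Fix a deterministic single-pass basis-free algorithm with $k$ vectors. Let $D\ne0$ be a flat $m$-by-$m$ matrix, let $\mathcal J\subseteq\ker D$ be a subspace of dimension $2k$, and let $0<\epsilon\le1$. There is an input $H$ such that*

- *$\|HH^T-D\|_F\le\epsilon\operatorname{tr}D$,*
- *$\mathcal J$ is an invariant subspace of $HH^T$, and*
- *all the vectors stored after reading $H$ lie in $\mathcal J$.*

*The number of columns of $H$ depends only on $k$ and $\epsilon$ and is $O(k/\epsilon^3)$.*

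What Frequent Directions discards is always flat. Every other algorithm in the class can therefore be made to discard it too.

**Corollary 1.** *Let $A$ have rank at most $m-2k$, and let $U_{\rm FD}$ be the output of Frequent Directions on $A$. For every deterministic single-pass basis-free algorithm with $k$ vectors and every $\gamma>0$, there is an input $A'$ with $\|A'A'^T-AA^T\|_F\le\gamma$ on which the output $U$ satisfies*

$$\|x-UU^Tx\|\ge\|x-U_{\rm FD}U_{\rm FD}^Tx\|\qquad\text{for all }x\in\operatorname{range}(A).$$

**Corollary 2.** *If $m\ge3k+1$, no deterministic single-pass basis-free algorithm with $k$ vectors satisfies the second bound in (1) on all inputs with a smaller constant.*

## 4 Hiding a Flat Matrix

We first rehearse the algorithm on mutually orthogonal columns. We then map these columns into a space of small dimension, preserving every inner product that the algorithm examined.

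Answering queries first and fixing the input later is the resisting-oracle method of Nemirovski and Yudin [10]. The closest streaming analogue is the lower bound of Bose et al. [2] for counter algorithms that only test items for equality. Our algorithms can mix columns, so there may be no individual column that they forget. The first lemma deals with this. It is a low-rank completion along a chain of subspaces, similar in spirit to chordal matrix completion [6].

**Lemma 1.** *Let $\ell>k$, and let $C_0=\{0\},C_1,\dots,C_\ell$ be subspaces of $\mathbb R^\ell$ of dimension at most $k$ such that*

$$C_t\subseteq S_t:=C_{t-1}+\operatorname{span}(e_t).$$

*There are $X\in\mathbb R^{(k+1)\times\ell}$ and $Z\in\mathbb R^{k\times\ell}$ such that $W=\begin{bmatrix}X\\Z\end{bmatrix}$ preserves inner products on every $S_t$, and*

$$XC_\ell=\{0\},\qquad XZ^T=0,\qquad ZZ^T=I_k,\qquad\|X\|_F^2=\ell-k .$$

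*Proof.* By induction, $C_t\subseteq\operatorname{span}(e_1,\dots,e_t)$. For $t=1,2,\dots$ in turn, enlarge $C_t$ to dimension $\min(t,k)$ inside the space $S_t$ formed from the already enlarged $C_{t-1}$. It suffices to prove the lemma for the enlarged spaces.

Now $C_k=\operatorname{span}(e_1,\dots,e_k)$. For $t>k$, let $d_t$ be a unit vector in $S_t$ orthogonal to $C_t$, so that $S_t=C_t\oplus\operatorname{span}(d_t)$. By induction on $t$, the space $\operatorname{span}(e_1,\dots,e_t)$ is the orthogonal sum of $C_t$ and the lines through $d_{k+1},\dots,d_t$. Hence $d_{k+1},\dots,d_\ell$ is an orthonormal basis of $C_\ell^\perp$. Since $C_{t-1}\subseteq S_t$, we also have

$$C_t\subseteq C_\ell+\operatorname{span}(d_{t+1},\dots,d_\ell)\qquad(t\ge k). \tag{2}$$

Let the rows of $Z$ be an orthonormal basis of $C_\ell$. Set $X=0$ on $C_\ell$, and define the vectors $Xd_t$ backwards, for $t=\ell,\dots,k+1$. By (2), $X$ is already defined on $C_t$ when we reach $d_t$. The space $XC_t$ has dimension at most $k$, so we can take $Xd_t$ to be a unit vector in $\mathbb R^{k+1}$ orthogonal to it. The four displayed identities follow.

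The map $W$ preserves inner products on $C_\ell$. Suppose that it does so on $C_t$ for some $t>k$. The vector $Wd_t=(Xd_t,0)$ has unit norm and is orthogonal to $WC_t$. So $W$ preserves inner products on $S_t$, which contains $C_{t-1}$. This covers all $t>k$, and for $t\le k$ we have $S_t\subseteq C_k$. ∎

The next lemma hides almost all of the mass of one block of columns in a $(k+1)$-dimensional subspace of our choice.

**Lemma 2.** *Let $\dim\mathcal J=2k$, and suppose that the algorithm is in a state $(B,\omega)$ with $\operatorname{range}(B)\subseteq\mathcal J$. Let $\ell>k$ and $\eta>0$. There are a positive semidefinite $\Lambda\in\mathbb R^{(k+1)\times(k+1)}$ of trace $\ell-k$ and a matrix $Y\in\mathbb R^{m\times k}$ with orthonormal columns in $\mathcal J$, with the following property.*

*For every $\Psi\in\mathbb R^{m\times(k+1)}$ with orthonormal columns in $\mathcal J^\perp$, there is a block $F$ of $\ell$ columns such that*

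$$FF^T=\eta^2(\Psi\Lambda\Psi^T+YY^T)$$

*and the vectors stored after reading $F$ lie in $\mathcal J$.*

*Proof.* Run the algorithm from $(B,\omega)$ in $\mathbb R^m\oplus\mathbb R^\ell$ on the columns $(0,\eta e_1),\dots,(0,\eta e_\ell)$. The first components of the stored vectors stay in $\operatorname{range}(B)$. Let $C_t$ be the span of their second components after $t$ steps. These spaces satisfy the hypotheses of Lemma 1, which gives $X$ and $Z$.

Set $\Lambda=XX^T$. Choose $Y$ with orthonormal columns in $\mathcal J\cap\operatorname{range}(B)^\perp$, a space of dimension at least $k$. Neither choice depends on $\Psi$.

Given $\Psi$, define

$$F=\eta(\Psi X+YZ),\qquad T(x,c)=x+\Psi Xc+YZc .$$

The columns of $[\Psi\ Y]$ are orthonormal and orthogonal to $\operatorname{range}(B)$. By Lemma 1, $T$ therefore preserves inner products on $\operatorname{range}(B)\oplus S_t$. This space contains all the vectors involved in step $t$. By the simulation principle, the run on $F$ is the image under $T$ of the rehearsal.

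A vector $(x,c)$ stored at the end of the rehearsal has $c\in C_\ell$. Thus $Xc=0$, and its image $x+YZc$ lies in $\mathcal J$. The formula for $FF^T$ follows from $XZ^T=0$ and $ZZ^T=I_k$. ∎

The algorithm determines $\Lambda$, but we choose $\Psi$ after seeing it. We use this freedom to steer the sum of the blocks towards $D$, as in Blackwell's approachability argument [1].

*Proof of Theorem 2.* Set

$$\tau=\operatorname{tr}D,\qquad q=\lceil8/\epsilon^2\rceil,\qquad\ell=k+\lceil2k/\epsilon\rceil,\qquad\eta^2=\frac{\tau}{q(\ell-k)} .$$

The input $H$ consists of $q$ successive blocks from Lemma 2. The hypothesis of the lemma holds initially and is restored by each block. Let $\Lambda_j,Y_j,\Psi_j$ be the matrices of block $j$, and put

$$N_j=\frac{\Psi_j\Lambda_j\Psi_j^T}{\ell-k},\qquad M_j=\sum_{i\le j}(N_i-D/\tau).$$

These are symmetric operators on $\mathcal J^\perp$. That space has dimension at least $k+1$, because a nonzero flat matrix has rank at least $k+1$.

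We choose $\Psi_j$ as follows. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $M_{j-1}$ on $\mathcal J^\perp$, with orthonormal eigenvectors $z_i$. Let $\bar\mu$ be the mean of $\mu_1,\dots,\mu_{k+1}$. Let $\nu_1\ge\dots\ge\nu_{k+1}$ be the eigenvalues of $\Lambda_j/(\ell-k)$, which sum to 1. Take $\Psi_j$ to map the corresponding orthonormal eigenvectors to $z_1,\dots,z_{k+1}$.

The two sequences are oppositely ordered, so Chebyshev's sum inequality gives

$$\operatorname{tr}(M_{j-1}N_j)=\sum_{i\le k+1}\mu_i\nu_i\le\bar\mu .$$

The numbers $p_i=z_i^TDz_i/\tau$ sum to 1, and by flatness they lie in $[0,1/(k+1)]$. Hence

$$\operatorname{tr}(M_{j-1}D/\tau)=\sum_i\mu_ip_i\ge\bar\mu .$$

Thus $N_j-D/\tau$ has nonpositive inner product with $M_{j-1}$. It is a difference of two positive semidefinite matrices of trace 1, so its squared Frobenius norm is at most 2. It follows that $\|M_j\|_F^2\le\|M_{j-1}\|_F^2+2$, and so $\|M_q\|_F\le\sqrt{2q}$.

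Summing over the blocks gives

$$HH^T=D+\frac\tau qM_q+\eta^2\sum_{j\le q}Y_jY_j^T .$$

The last two terms have Frobenius norms at most $\tau\sqrt{2/q}$ and $\tau k/(\ell-k)$, and each of these is at most $\epsilon\tau/2$. The first two terms are supported on $\mathcal J^\perp$ and the last on $\mathcal J$, so $\mathcal J$ is invariant. The final stored vectors lie in $\mathcal J$ by Lemma 2. ∎

## 5 Sharp Bounds for Shrinkage

We next prove the upper bounds, for every value of the shrinkage parameter.

**Theorem 3.** *For all $r\ge1$ and $1\le\bar k\le k<m$, Tunable Shrinkage satisfies*

$$\|A-UU^TA\|_F^2\le\left(1+\frac{\bar k+r-1}{k+1-\bar k}\right)\|A-A_{\bar k}\|_F^2 .$$

*If moreover $rL_+\ge2$ and $A\in\mathcal M(R)$, then $E_{\rm recon}^2\le\varphi(rL_+,R)$.*

The factor in [7, Theorem 2] is $1+\bar kr/(k-\bar kr)$ and requires $\bar kr<k$. Ours is smaller and needs no such restriction. Its proof refines the trace argument of [4,5].

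*Proof.* Let $\delta_t$ be the value of $s_{k+1}^2$ in step $t$. The matrix

$$D_t=B_{t-1}B_{t-1}^T+a_ta_t^T-B_tB_t^T$$

has one eigenvalue $\delta_t$ and $k$ eigenvalues $\delta_t/r$, and the rest are zero. With $\Delta=\sum_t\delta_t$, the sum $D=AA^T-B_nB_n^T$ therefore satisfies

$$0\preceq D\preceq\Delta I,\qquad\operatorname{tr}D=(k+r)\Delta/r . \tag{3}$$

Let $P=I-U_{\bar k}U_{\bar k}^T$. The trace of $PD_t$ is at least the sum of all but the $\bar k$ largest eigenvalues of $D_t$. Summing over $t$ and using $D\preceq AA^T$, we get

$$(k+1-\bar k)\Delta/r\le\operatorname{tr}(PD)\le\|A-A_{\bar k}\|_F^2 . \tag{4}$$

Since $U$ spans the range of $B_n$, we have $\|A-UU^TA\|_F^2=\operatorname{tr}((I-UU^T)D)\le\operatorname{tr}D$. Together with (3) and (4), this proves the first claim.

For the second claim let $L=rL_+$. We may assume that $R>L$. Scale $A$ and $B_n$ together so that $\sigma_{\bar k}^2=R$. Then $\sigma_{\bar k+1}\le1$, and (4) gives $\Delta\le L$. Hence $D^2\preceq LD$.

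Let $x$ be a unit vector orthogonal to $U$. Then $AA^Tx=Dx$, so

$$\|AA^Tx\|^2\le L\,x^TAA^Tx .$$

In an orthonormal eigenbasis of $AA^T$ this reads $\sum_ix_i^2\sigma_i^2(\sigma_i^2-L)\le0$. For $i\le\bar k$ we have $\sigma_i^2(\sigma_i^2-L)\ge R(R-L)$. For $i>\bar k$ we have $\sigma_i^2(L-\sigma_i^2)\le L-1$, because $\lambda(L-\lambda)$ increases on $[0,1]$ when $L\ge2$. Thus $\alpha=\|U_{\bar k}^Tx\|^2$ satisfies

$$\alpha R(R-L)\le(1-\alpha)(L-1), \tag{5}$$

which is equivalent to $\alpha\le\varphi(L,R)$. Taking the maximum over $x$ gives

$$E_{\rm recon}^2\le\|(I-UU^T)U_{\bar k}\|_2^2\le\varphi(L,R).\qquad∎$$

*Proof of Theorem 1.* The assumption $m\ge4k+2$ gives $L_+\ge L_-\ge2$. Part (c) is Theorem 3 with $r=1$.

For the lower bounds write $L=L_-$. Suppose that a positive semidefinite matrix $D$ has $\bar k$ eigenvalues equal to $L$, another $m-2k-2\bar k$ equal to 1, and the rest zero. Its trace is $\bar kL+(k+1-\bar k)L=(k+1)L$, so it is flat.

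(a) Apply Theorem 2 to such a $D$ and take $A=H$. Choose $\epsilon$ so small that $\gamma=\epsilon\operatorname{tr}D$ satisfies $L-\gamma>R(1+\gamma)$. By Weyl's inequality, $\sigma_{\bar k}^2\ge L-\gamma$ and $\sigma_{\bar k+1}^2\le1+\gamma$, so $A\in\mathcal M(R)$.

The eigenvalues of $AA^T$ on the invariant subspace $\mathcal J$ are at most $\gamma$. Hence $U_{\bar k}$ is orthogonal to $\mathcal J$. The output lies in $\mathcal J$, so $E_{\rm recon}=1$.

(b) By (a) we may assume that $R\ge L$. We build an example with equality in (5). Fix $R'>R$, let $\alpha=\varphi(L,R')$, and define in $\mathbb R^2$

$$\Sigma_0=\begin{bmatrix}R'&0\\0&1\end{bmatrix},\qquad x=\begin{bmatrix}\sqrt\alpha\\ \sqrt{1-\alpha}\end{bmatrix},\qquad D_0=\frac{\Sigma_0xx^T\Sigma_0}{x^T\Sigma_0x}.$$

The choice of $\alpha$ gives $\|\Sigma_0x\|^2=L\,x^T\Sigma_0x$, so $D_0$ has eigenvalues $L$ and 0. By the Cauchy–Schwarz inequality $\Sigma_0-D_0\succeq0$, and this matrix annihilates $x$. It therefore equals $bb^T$ for some $b\perp x$.

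Let $\Sigma$ be block diagonal, with $\bar k$ copies of $\Sigma_0$, an identity block of order $m-2k-2\bar k$, and a zero block of order $2k$. Let $\mathcal J$ be the span of the last $2k$ coordinates. Obtain $D$ from $\Sigma$ by replacing each $\Sigma_0$ with $D_0$. Then $D$ has the spectrum described above and is flat. Write $x_i$ and $b_i$ for the copies of $x$ and $b$ in block $i$.

Take $H$ from Theorem 2 and let $A=[H\ b_1\ \cdots\ b_{\bar k}]$. The output lies in $\mathcal J+\operatorname{span}(b_1,\dots,b_{\bar k})$, so it is orthogonal to every $x_i$. The $x_i$ are orthonormal, and hence

$$E_{\rm recon}^2\ge\frac{\sum_ix_i^TA_{\bar k}A_{\bar k}^Tx_i}{\|A_{\bar k}\|_F^2}.$$

As $\epsilon\to0$, the matrix $AA^T$ tends to $\Sigma$, so eventually $A\in\mathcal M(R)$. Since $\Sigma$ has a gap after its $\bar k$th eigenvalue, $A_{\bar k}A_{\bar k}^T$ tends to the dominant rank-$\bar k$ part of $\Sigma$. The right-hand side then tends to $\alpha$. Letting $R'$ decrease to $R$ proves (b). ∎

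*Proof of Corollary 1.* Let $B$ be the final sketch of Frequent Directions. By (3) with $r=1$, the matrix $D=AA^T-BB^T$ is flat. The ranges of $D$ and $B$ lie in that of $A$. Choose $\mathcal J\subseteq\ker A^T$ of dimension $2k$. Let $A'=[H\ B]$, where $H$ comes from Theorem 2 with $\epsilon\operatorname{tr}D\le\gamma$ and is empty if $D=0$.

The output on $A'$ lies in $\mathcal J+\operatorname{range}(B)$. Since $\mathcal J\perp\operatorname{range}(A)$, every $x\in\operatorname{range}(A)$ is exactly as far from this space as from $\operatorname{range}(B)$. ∎

*Proof of Corollary 2.* Apply Theorem 2 to an orthogonal projector $D$ of rank $k+1$, and take $A=H$. The output lies in $\ker D$. As $\epsilon\to0$, we get $\|A-UU^TA\|_F^2\to k+1$ and $\|A-A_{\bar k}\|_F^2\to k+1-\bar k$. ∎

## 6 More Passes and Randomized Heuristics

A *$p$-pass* algorithm repeats step 2 of the framework $p$ times on the same sequence of columns, carrying its state from one pass to the next. A simpler construction defeats such algorithms, and it needs only a short stream.

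**Theorem 4.** *Let $1\le\bar k\le k$ and suppose that $q=\lfloor(m-\bar k)/(pk)\rfloor\ge2$. For every deterministic $p$-pass basis-free algorithm with $k$ vectors, there is a matrix with at most $2m$ columns and $\sigma_{\bar k}^2/\sigma_{\bar k+1}^2=q$ on which $E_{\rm recon}=1$.*

*Proof.* Let $n=q(pk+\bar k)\le2m$. Rehearse all $p$ passes on $e_1,\dots,e_n\in\mathbb R^n$, and split the indices into $q$ consecutive blocks of size $pk+\bar k$.

Consider the $p$ moments at which the algorithm finishes reading block $j$. Restrict the vectors stored at these moments to the coordinates in block $j$, and let $\mathcal K_j$ be the span of the restrictions. Since $\dim\mathcal K_j\le pk$, there is a matrix $Q_j\in\mathbb R^{n\times\bar k}$ with orthonormal columns that are supported on block $j$ and orthogonal to $\mathcal K_j$.

Steps outside block $j$ combine the stored vectors with columns that vanish on block $j$. Hence all the vectors involved in those steps are orthogonal to $Q_j$, and so are the final stored vectors.

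Let $X=\sum_jQ_j^T$. Let the $qpk$ rows of $Z$ be an orthonormal basis of the orthogonal complement of the columns of all the $Q_j$. Form $A\in\mathbb R^{m\times n}$ by stacking $X$, $Z$ and zero rows.

For each $j$, the map $A$ preserves inner products among vectors orthogonal to all $Q_i$ with $i\ne j$. By the simulation principle, the run on $A$ is the image of the rehearsal. Its final stored vectors therefore vanish in the first $\bar k$ coordinates. These coordinates span the dominant subspace, because $AA^T=\operatorname{diag}(qI_{\bar k},I_{qpk},0)$. ∎

If $p=\bar k=1$ and $k$ divides $m-1$, then $q=L_+$. In this case Theorems 3 and 4 locate the threshold exactly at $(m-1)/k$.

A randomized basis-free algorithm is a probability distribution over deterministic ones. Call it *selecting* if, on inputs with orthonormal columns, $\operatorname{range}(B_t)$ is always spanned by some of the input columns.

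On such inputs the filters of BIPCA and JIT-PCA [7] return a multiple of the new column, since its projection on the stored vectors is zero. Both heuristics are therefore selecting, provided that the SVD of a matrix with orthogonal columns breaks ties without mixing those columns.

**Theorem 5.** *Let $1\le\bar k\le k$, let $R\ge2$ be an integer, and let $0<\delta<1$. Put $g=\lceil k\bar k(R+1)/\delta\rceil$ and suppose that $m\ge(R+1)g$. For every selecting single-pass algorithm with $k$ vectors, there is a fixed matrix with $\sigma_{\bar k}^2/\sigma_{\bar k+1}^2=R$ on which $E_{\rm recon}=1$ with probability at least $1-\delta$.*

*Proof.* Rehearse on $e_1,\dots,e_n$ with $n=(R+1)g$. Let $I_t$ index the columns that span $\operatorname{range}(B_t)$. Then $|I_t|\le k$ and $I_t\subseteq I_{t-1}\cup\{t\}$.

Say that an index $t\le Rg$ *lingers* if $t\in I_{t+g-1}$. Such an index belongs to at least $g$ of the sets $I_1,\dots,I_n$, so at most $kn/g=k(R+1)$ indices linger. Split $\{1,\dots,Rg\}$ into residue classes modulo $g$, and choose the $\bar k$ classes with the fewest lingering indices in expectation. By Markov's inequality, the probability that some index in these classes lingers is at most $\bar kk(R+1)/g\le\delta$.

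Define $A$ by replacing every column in a chosen class with the first column of that class. Then $AA^T$ is diagonal, with $\bar k$ entries equal to $R$, at least one entry equal to 1, and all others equal to 0 or 1.

Fix an outcome of the coins for which no index in a chosen class lingers. No set $I_{t-1}\cup\{t\}$ then contains two indices from the same chosen class, so the simulation principle applies to the map $A$. Also, $I_n$ contains no index from a chosen class. The output on $A$ is therefore orthogonal to the dominant subspace. ∎

For fixed $\delta$ and this tie-breaking convention, both heuristics can thus fail at squared gaps of order $\sqrt{m/(k\bar k)}$. We do not know whether a deterministic single-pass algorithm with $O(mk)$ words and access to coordinates can beat the order $m/k$ of the threshold.

## References

1. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.
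2. P. Bose, E. Kranakis, P. Morin, and Y. Tang. Bounds for frequency estimation of packet streams. In *SIROCCO*, 2003.
3. M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra and Its Applications*, 415(1):20–30, 2006.
4. A. Desai, M. Ghashami, and J. M. Phillips. Improved practical matrix sketching with guarantees. *IEEE Transactions on Knowledge and Data Engineering*, 28(7):1678–1690, 2016.
5. M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5):1762–1792, 2016.
6. R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and Its Applications*, 58:109–124, 1984.
7. T. Halpern and S. Toledo. Advances in incremental PCA algorithms. In *Parallel Processing and Applied Mathematics (PPAM)*, 2017.
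8. A. Kamath, E. Price, and D. P. Woodruff. A simple proof of a new set disjointness with applications to data streams. In *Computational Complexity Conference*, 2021. arXiv:2105.11338.
9. E. Liberty. Simple and deterministic matrix sketching. In *KDD*, pages 581–588, 2013.
10. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
11. E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. In *FOCS*, 2024. arXiv:2408.10332.
12. D. P. Woodruff. Low rank approximation lower bounds in row-update streams. In *Advances in Neural Information Processing Systems*, 2014.
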